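# Two Adaptive Edges per Strong Component Suffice for Time-Varying Formations with Generic Coupling Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** The directed spanning tree method achieves time-varying formations of $N$ linear agents by adapting $N-1$ coupling weights, while the other weights stay fixed and unknown. This paper shows that two adaptive weights per strong component are enough. The result holds for every digraph with a spanning tree, all stabilizable agents, all feasible formations, and almost all positive values of the fixed weights. The adaptive weights are bounded and eventually periodic, and they may be negative.

Lower bounds are proved for sufficiently unstable scalar agents. Every strong component other than a lone root needs an adaptive edge. On a connected bidirectional graph with $N\ge3$, no single edge works for almost all fixed weights. If there is a leader and the weights must stay nonnegative, the adaptive edges must contain a spanning tree. Smooth autonomous laws with convergent parameters need at least $\log_2N$ edges on every digraph, and $N-1$ on a directed ring.

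**Index Terms:** Adaptive control, directed graphs, formation control, periodic feedback, lower bounds.

## I. Introduction

Consensus-based formation control requires a coupling strong enough to overcome the instability of the agents. The required strength depends on the Laplacian spectrum, which the agents usually do not know. Adaptive couplings remove this difficulty. One can adapt a gain at each node [2]–[4], the weights of a connected spanning subgraph of an undirected network [5], or the weights of a directed spanning tree (DST) [6], [7]. Yue, Baldi, Cao, Li and De Schutter [1] extended the DST method to time-varying formation (TVF) and time-varying formation tracking (TVFT).

All these designs adapt at least $N-1$ gains. In [1], however, the edges outside the tree still carry fixed, unknown weights. This raises the question of how many more weights can be left fixed. Linear controllability does not answer it, because an adaptive edge can only rescale one given feedback vector.

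The question is related to Brockett's problem of stabilization by time-varying static output feedback [8]. For that problem there are criteria based on slow [9] and fast [10] oscillations, and there are pole assignment results in discrete time [11]. Oscillating weights also appear in the vibrational control of networks [12], [13]. Recent work shows that periodic switching [14] and negative edges [15] can promote synchronization. To our knowledge, these works do not give a number of tuned edges that is independent of $N$ for general linear agents.

The main contribution of this paper is to determine the required number of adaptive edges, for generic fixed weights, within a factor of two on every digraph with a DST. Two edges suffice on a strongly connected digraph of any size. For connected bidirectional graphs with $N\ge3$, two is the exact minimum when the edges are chosen from the topology alone. We also identify two settings in which the $N-1$ edges of [1] cannot be reduced: nonnegative weights in the presence of a leader, and smooth convergent adaptation on a directed ring. The construction uses the Lie saturation technique of Jurdjevic and Kupka [16] and a dense search in the style of Mårtensson [17]. The new step is that two scalar weights can stabilize a whole strong component, even for multi-input agents.

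Section II states the problem. Section III gives the construction and Section IV the lower bounds. Section V contains examples, and Section VI concludes.

## II. Preliminaries and Problem Statement

### A. Notations

We write $I$ for an identity matrix, $\mathbf 1$ for an all-ones vector, $\otimes$ for the Kronecker product, and $[X,Y]=XY-YX$. The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$. The square integrable signals on $[0,\infty)$ form $L^2$. A matrix is *Metzler* if its off-diagonal entries are nonnegative.

### B. Graph Theory

Let $\mathcal G$ be a digraph on the nodes $1,\dots,N$, with $N\ge2$. The edge $j\to i$ has *head* $i$ and weight $a_{ij}$. The Laplacian is given by $(\mathcal Lx)_i=\sum_ja_{ij}(x_i-x_j)$. The digraph is *bidirectional* if the reverse of each edge is also an edge. The two weights may differ.

**Assumption 1.** $\mathcal G$ contains a DST, rooted at node 1.

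A *component* is a strongly connected component. The *root component* is the one containing node 1, and no edge enters it from outside. Put $\nu_S=|S|-1$ for the root component and $\nu_S=|S|$ for every other component $S$. Then $\sum_S\nu_S=N-1$. Let $N_c$ be the number of components with $\nu_S\ge1$.

### C. Problem Statement

The agents are
$$\dot x_i=Ax_i+Bu_i,\qquad x_i\in\mathbb R^n,\quad u_i\in\mathbb R^m. \tag{1}$$
The pair $(A,B)$ is stabilizable and, without loss of generality, $B$ has full column rank. Given offsets $h_i(t)$, put $d_i=x_i-h_i$.

**Definition 1 (TVF).** The TVF is achieved if $d_i-d_j\to0$ for all $i,j$ and all initial states.

We keep the protocol of [1]:
$$u_i=K_0x_i+K_1d_i+K_2\sum_{j\to i}\alpha_{ij}(t)(d_i-d_j). \tag{2}$$
On a set $\mathcal F$ of *adaptive edges*, the weights $\alpha_{ij}(t)$ are real signals to be designed. On the other edges they equal unknown *fixed weights* $a_{ij}>0$. In [1], $\mathcal F$ is a DST, and the update law imposes no sign constraint. We also keep the feasibility condition of [1].

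**Assumption 2.** The signal $(A+BK_0)h_i-\dot h_i$ does not depend on $i$.

The gain $K_1$ sets the common motion and is arbitrary, so $\bar A=A+BK_0+BK_1$ may be unstable. By stabilizability, there are $P>0$ and $\eta>0$ with
$$\bar AP+P\bar A^T-\eta BB^T<0. \tag{3}$$
We take
$$K_2=-(B^TP^{-1}B)^{-1}B^TP^{-1}. \tag{4}$$
This is the gain $-B^TP^{-1}$ of [1], computed after the inputs have been normalized so that $B^TP^{-1}B=I$.

Let $\varepsilon=\mathrm{col}(d_2-d_1,\dots,d_N-d_1)$. Under Assumption 2,
$$\dot\varepsilon=(I\otimes\bar A+Q(t)\otimes BK_2)\varepsilon,\qquad Q_{lp}=\mathcal L_{lp}-\mathcal L_{1p}\quad(l,p\ge2), \tag{5}$$
where $\mathcal L$ is formed with the weights $\alpha_{ij}(t)$. The TVF amounts to $\varepsilon\to0$.

List the components so that all edges between them point forward. Then $Q$ is block lower triangular, with one $\nu_S\times\nu_S$ diagonal block $Q_S$ per component. For the root component, $Q_S$ represents $\mathcal L_{SS}$ on $\mathbb R^S/\mathbb R\mathbf 1$. For the others, $Q_S=\mathcal L_{SS}$. Thus $Q_S$ depends only on the edges with head in $S$.

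The goal is to achieve the TVF with $|\mathcal F|$ as small as possible.

## III. Adaptive TVF with Two Edges per Component

We first choose the adaptive edges $\mathcal F_S$ of each component. If $\nu_S=0$, there are none. If $\nu_S=1$, take any one edge with head in $S$. If $\nu_S\ge2$, proceed as follows.

1. Pick $v\in S$. Unless $S$ is the root component, require that $v$ have an in-neighbor outside $S$.
2. Let $i\in S$ maximize the distance from $i$ to $v$. Let $j\to i$ be the last edge of a shortest path from $v$ to $i$. This is the first adaptive edge.
3. If $|S|\ge3$, the second adaptive edge is any edge $k\to j$ or $k\to i$ with $k\in S\setminus\{i,j\}$. If $|S|=2$, then $j=v$, and the second edge is any $k\to j$ with $k\notin S$.

Put $S'=S\setminus\{i\}$. A shortest path from a node of $S'$ to $v$ avoids $i$, and so does the chosen path from $v$ to $j$. Hence
$$\text{every node of }S'\text{ reaches }j\text{ without passing through }i. \tag{6}$$
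In particular, the edge required in step 3 exists.

Next we define the adaptive law. A *schedule* for $S$ is a periodic, piecewise constant signal in $\mathbb R^{\mathcal F_S}$ with rational values and rational durations. There are countably many schedules. Fix a list $\pi_1,\pi_2,\dots$ in which each one occurs infinitely often and $\|\pi_\kappa(t)\|_\infty\le\kappa$. The last requirement is met by replacing offending entries with zero.

For an adaptive edge $f=(p\to l)$, put $\delta_f=K_2(d_l-d_p)$. The law for $S$ is
$$\dot\sigma_S=\sum_{f\in\mathcal F_S}\|\delta_f\|^2,\qquad\sigma_S(0)=1, \tag{7}$$
$$(\alpha_f(t))_{f\in\mathcal F_S}=\pi_\kappa(t)\quad\text{while }(\kappa!)^3\le\sigma_S(t)<((\kappa+1)!)^3. \tag{8}$$

**Remark 1.** The law (7)–(8) uses neither $N$ nor the fixed weights. If both edges have head $i$, agent $i$ runs it alone. Otherwise the neighbors $i$ and $j$ share a clock and the scalar $\sigma_S$. The law of [1] also needs information to pass from child to parent.

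### A. Technical lemmas

**Lemma 1 (Agent coordinates).** In suitable coordinates $(y,\zeta)\in\mathbb R^m\times\mathbb R^{n-m}$,
$$G:=-BK_2=\begin{pmatrix}I&0\\0&0\end{pmatrix},\qquad \bar A=\begin{pmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{pmatrix},$$
with $A_{22}$ Hurwitz, or absent if $m=n$. Moreover, $\bar A+aBK_2$ is Hurwitz for all large $a$.

**Proof.** Let the rows of $B_\perp$ be a basis of the left kernel of $B$, and put $P_\perp=B_\perp PB_\perp^T$. Take $y=-K_2x$ and $\zeta=B_\perp x$, so that $x=By+PB_\perp^TP_\perp^{-1}\zeta$. Then $G$ has the stated form, and $A_{22}=B_\perp\bar APB_\perp^TP_\perp^{-1}$. Multiplying (3) by $B_\perp$ and $B_\perp^T$ gives $A_{22}P_\perp+P_\perp A_{22}^T<0$. The last claim follows from (3) once $2a(B^TP^{-1}B)^{-1}\ge\eta I$. ∎

Now let $\nu_S\ge2$. On the space on which $Q_S$ acts, use the coordinates $z_1=x_i-x_j$ and $z_2=(x_l)_{l\in S'}$. For the root component, $z_2$ is taken modulo $\mathbf 1$. Write
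$$Q_S=\begin{pmatrix}*&*\\q&R\end{pmatrix},\qquad c^Tz_2=x_j-x_k, \tag{9}$$
with $x_k=0$ if $k\notin S$.

Substituting $x_i=z_1+x_j$ shows that $q=-(a_{li})_{l\in S'}$. It also shows that $R$ is induced by the $S'\times S'$ Laplacian block $\hat R$ of the *contracted digraph*. This digraph is obtained by deleting $i$ and replacing each edge $i\to l$ with $l\ne j$ by an edge $j\to l$ of the same weight. Define polynomials $p_0,p_1$ by
$$\det(sI+R+\vartheta qc^T)=p_0(s)+\vartheta p_1(s). \tag{10}$$
Here $p_0$ is monic of degree $\nu_S-1$, and $p_1/p_0=c^T(sI+R)^{-1}q$.

**Definition 2.** The fixed weights are *regular* if, in each component with $\nu_S\ge2$, the two adaptive weights can be given real *nominal values* for which $p_0$ and $p_1$ have no common complex root.

Regularity does not involve the agent dynamics.

**Lemma 2 (Generic regularity).** The fixed weights that are not regular lie in the zero set of a nonzero polynomial.

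**Proof.** It suffices to treat one component. If $|S|=2$, then $p_1=-a_{ji}\ne0$ is constant, and there is nothing to prove. Let $|S|\ge3$, and regard all weights as indeterminates.

In the contracted digraph, $j$ reaches all of $S'$, because $i$ does so in $\mathcal G$. Together with (6), this makes $S'$ strongly connected. Hence $R$ is nonsingular for positive weights. Indeed, for the root component, zero is a simple eigenvalue of $\hat R$. For the other components, $\hat R$ is irreducibly diagonally dominant, since $v\in S'$. Thus $p_0(0)$ is not identically zero.

*The polynomial $p_0$ is irreducible.* It equals $\det(sI+\hat R)$, divided by $s$ for the root component. So it is homogeneous in $s$ and the weights. Its total degree in the weights entering any one node is at most one.

Suppose that $p_0=fg$ with nonconstant factors. Both are homogeneous, and we may take them monic in $s$. The weights entering a given node occur in at most one factor. Each factor contains some weight, since $p_0(0)\not\equiv0$. Therefore the set $S_f$ of nodes whose entering weights occur in $f$ is a nonempty proper subset of $S'$.

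Take a simple cycle of the contracted digraph that meets both $S_f$ and $S'\setminus S_f$, and let $\ell$ be its length. Let $a$ assign weight one to its edges and zero to all others. Write $a=a'+a''$, where $a'$ keeps the edges entering $S_f$. At $s=1$ and zero weights, both factors equal one. The factorization therefore gives
$$p_0(1;a)=p_0(1;a')\,p_0(1;a'').$$
The left side is $2^\ell-1$. The supports of $a'$ and $a''$ are acyclic, so the right side is $2^\ell$. This is a contradiction.

*The polynomial $p_1$ is nonzero.* Put weight one on a shortest path from $i$ to the set $\{j,k\}$, and zero elsewhere. For $s>0$, the vector $-(sI+\hat R)^{-1}q$ is nonnegative, and it is positive along this path. It vanishes at the node of $\{j,k\}$ that is not on the path, since no weight enters that node. Hence $c^T(sI+R)^{-1}q\ne0$.

By Gauss's lemma, $p_0$ is irreducible over the field of rational functions of the weights. Since $p_1\ne0$ has lower degree in $s$, the resultant of $p_0$ and $p_1$ is a nonzero polynomial in the weights. Expand it in the two nominal values. Any nonzero coefficient is a polynomial in the fixed weights with the required property. ∎

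**Lemma 3 (Two periodic weights).** If the fixed weights are regular, then each component with $\nu_S\ge1$ has a schedule for which
$$\dot\xi=(I\otimes\bar A+Q_S(t)\otimes BK_2)\xi \tag{11}$$
is exponentially stable.

**Proof.** For $\nu_S=1$, a large constant weight suffices by Lemma 1. The case $\nu_S\ge2$ is proved in the appendix. ∎

### B. Main result

Algorithm 1 collects the design steps.

> **Algorithm 1: TVF controller with few adaptive edges**
> 1. Find $K_0$ satisfying Assumption 2, and choose $K_1$.
> 2. Solve (3), and define $K_2$ by (4).
> 3. Choose $\mathcal F=\bigcup_S\mathcal F_S$ as above.
> 4. Run (7)–(8) in each component with $\nu_S\ge1$.

**Theorem 1 (Main result for TVF).** Under Assumption 1, Algorithm 1 selects
$$|\mathcal F|=\sum_S\min\{2,\nu_S\}\le2N_c$$
edges from the topology alone. Suppose that the fixed weights are regular, as almost all are. Then, for every stabilizable $(A,B)$ and every formation satisfying Assumption 2, the controller (2), (4), (7), (8) achieves the TVF. The adaptive weights are bounded and become periodic after a finite time.

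**Proof.** Almost all fixed weights are regular by Lemma 2. We use induction along the list of components. The claim for $S$ is that its part $\xi$ of $\varepsilon$ exists for all time, belongs to $L^2$ and tends to zero, and that (8) switches finitely often.

Let $\nu_S\ge1$. The earlier components are not affected by $S$. By (5) and the induction hypothesis,
$$\dot\xi=M^\circ\xi+\sum_{f\in\mathcal F_S}\alpha_f(t)B_f\delta_f+w,\qquad\delta_f=D_f\xi+w_f.$$
Here $M^\circ,B_f,D_f$ are constant matrices. The signals $w,w_f\in L^2$ come from the earlier components and vanish for the root component.

Let $\pi^*$ be the schedule from Lemma 3. The corresponding matrix in (11) is $M^*(t)=M^\circ+\sum_f\pi_f^*(t)B_fD_f$, and
$$\dot\xi=M^*(t)\xi+\sum_f(\alpha_f-\pi_f^*)B_f\delta_f+w^*, \tag{12}$$
where $w^*=w+\sum_f\pi_f^*B_fw_f\in L^2$. An exponentially stable periodic system has finite $L^2$ gain. Hence, on the interval of existence,
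$$\sigma_S(t)\le c_1\Big(1+\int_0^t\|\alpha-\pi^*\|_\infty^2\,\dot\sigma_S\,d\tau\Big), \tag{13}$$
with $c_1$ independent of $t$.

The schedule $\pi^*$ occurs infinitely often in the list. So there is an index $\kappa$ with $\pi_\kappa=\pi^*$ and
$$c_1\big(1+4\kappa^2(\kappa!)^3\big)<((\kappa+1)!)^3.$$
Before stage $\kappa$ we have $\|\alpha-\pi^*\|_\infty\le2\kappa$ and $\sigma_S\le(\kappa!)^3$. During stage $\kappa$, the integrand in (13) is zero. Thus $\sigma_S$ never reaches $((\kappa+1)!)^3$.

It follows that there are finitely many switches, the weights are bounded, and the solution exists for all time. Moreover, each $\delta_f$ belongs to $L^2$. Equation (12) is then an exponentially stable system with an $L^2$ input, so $\xi\in L^2$ and $\xi\to0$. ∎

**Corollary 1 (Single leader case).** Let agent 1 be a leader without in-neighbors, and let $h_1\equiv0$ and $K_1=-K_0$. Under the conditions of Theorem 1, $u_1=0$ and $x_i-h_i-x_1\to0$ for every follower. If the followers are strongly connected, at most two weights are adapted.

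Under the generalized DST assumption of [1], TVFT with several leaders reduces to this case on the induced graph [1, Lemma 4].

**Remark 2.** Regularity is preserved when all weights are multiplied by the same positive number. Hence $K_2$ may be replaced by any positive multiple of (4). For single-input agents, this includes the gain of [1] itself.

**Remark 3.** Theorem 1 concerns the number of adaptive edges in a noise-free model. It gives no explicit bound on the weights, the search time or the transient, all of which may be very large.

## IV. Lower Bounds on the Number of Adaptive Edges

In this section $A=\rho>0$, $B=1$, $K_0=K_1=0$, $K_2=-1$ and $h\equiv0$. These gains are admissible both here and in [1]. The closed loop is
$$\dot x=(\rho I-\mathcal L(t))x. \tag{14}$$
After rescaling time, taking $\rho$ large is the same as taking the fixed weights small. Let $W$ be the sum of the fixed weights.

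### A. Technical lemmas

Suppose first that $\mathcal F=\{j\to i\}$, and let $T$ be the set of the other $N-2$ nodes. Put $y=e^{-\rho t}(x_i-x_j)$ and $w=e^{-\rho t}(x_l-x_j)_{l\in T}$. Then
$$\dot y=-(\alpha_{ij}(t)+\text{const})\,y+\gamma^Tw,\qquad\dot w=Zw+\beta y, \tag{15}$$
where, for $l,p\in T$,
$$\gamma_l=a_{il}-a_{jl},\qquad\beta_l=a_{li}-a_{ji},\qquad Z_{lp}=-\mathcal L_{lp}-a_{jp}.$$

**Lemma 4 (Positive return response).** Let $\mathcal G$ be connected and bidirectional, with $N\ge3$. For each edge $j\to i$, there is a nonempty open set of positive fixed weights for which
$$\inf_{t\ge0}e^{\lambda t}\gamma^Te^{Zt}\beta>0\quad\text{for some real }\lambda. \tag{16}$$

**Proof.** Call $(Z,\beta,\gamma)$ *good* if $Z$ has a simple real eigenvalue $-\lambda$ strictly to the right of its other eigenvalues, and (16) holds for this $\lambda$.

Near a good triple, $e^{\lambda t}\gamma^Te^{Zt}\beta$ is a continuously varying constant plus a uniformly exponentially decaying term. Thus goodness is an open property. It is also preserved when $\beta$ and $\gamma$ are multiplied by the same nonzero number. It suffices to find one positive choice of weights that gives a good triple.

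Start from any positive weights, and multiply those entering $j$ by $\epsilon$. As $\epsilon\to0$, we have $Z\to Z^0=-\mathcal L_{TT}$. There are two cases.

- If $i$ has a neighbor $l\in T$, then $(\beta,\gamma)\to(\beta^0,\gamma^0)$, where $\beta_p^0=a_{pi}$ and $\gamma_p^0=a_{ip}$.
- Otherwise $j$ has a neighbor $l\in T$. Then $(\beta,\gamma)=-\epsilon(\beta^0,\gamma^0)$, where $\beta_p^0=a_{ji}$ and $\gamma_p^0=a_{jp}$ are the unscaled weights.

In both cases $\beta^0$ and $\gamma^0$ are nonnegative, and both are positive at $l$.

The matrix $Z^0$ is block diagonal, with irreducible Metzler Hurwitz blocks. Scale down the weights entering the nodes of the block containing $l$, until its Perron eigenvalue is strictly the largest. The Perron vectors of this block are positive. So $e^{\lambda t}(\gamma^0)^Te^{Z^0t}\beta^0$ has a positive limit. It is also positive for each $t\ge0$, since $e^{Z^0t}$ is nonnegative with positive diagonal. Hence $(Z^0,\beta^0,\gamma^0)$ is good, and so is $(Z,\beta,\gamma)$ for small $\epsilon>0$. ∎

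For given fixed weights and any $\mathcal F$, define
$$\mu^*=\sup_{\alpha\in\mathbb R^{\mathcal F}}\ \min\{\operatorname{Re}\lambda:\lambda\text{ is an eigenvalue of }Q(\alpha)\}.$$

**Lemma 5 (Constant weights).** We have $\mu^*<\infty$ if $|\mathcal F|<\log_2N$. The same holds if $\mathcal G$ is a directed ring and $|\mathcal F|<N-1$.

**Proof.** Write $p(s)=\det(sI+Q)=\sum_{l=0}^{N-1}c_ls^{N-1-l}$, with $c_0=1$. Suppose that all eigenvalues $\lambda_l$ of $Q$ have real part at least $\mu$.

Each weight enters $Q$ through a matrix of rank one, so each $c_l$ is affine in each adaptive weight separately. Such functions form a space of dimension $2^{|\mathcal F|}$. If $2^{|\mathcal F|}<N$, there is an identity $c_r=\sum_{l<r}b_lc_l$ with $r\ge1$ and constants $b_l$.

Let $\mu\ge N$. The polynomial $p$ is a nonnegative combination of powers of $s+\mu$. Comparing binomial coefficients gives $c_l\ge(\mu/N)c_{l-1}>0$. Therefore $(\mu/N)c_{r-1}\le c_r\le c_{r-1}\sum_l|b_l|$, which bounds $\mu$.

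On a ring with weights $a_1,\dots,a_N$, we have
$$sp(s)=\prod_l(s+a_l)-\prod_la_l.$$
If two weights are fixed, the first product has two roots in $[-W,0]$, counted with multiplicity. So the derivative of $sp(s)$ vanishes at some $s_0\in[-W,0]$. For $\mu>W$, this gives
$$1=\Big|\sum_l\frac{s_0}{s_0+\lambda_l}\Big|\le\frac{(N-1)W}{\mu-W},$$
and hence $\mu\le NW$. ∎

### B. Main result

We say that $\mathcal F$ *fails* if, for all large $\rho$, there is an initial state from which no locally integrable weights on $\mathcal F$ give $\varepsilon\to0$. The weight signals may be chosen with full knowledge of the network and of the initial state.

**Theorem 2 (Main lower bounds).** Consider (14) under Assumption 1.

1. If a component with $\nu_S\ge1$ contains no head of an edge of $\mathcal F$, then $\mathcal F$ fails for all fixed weights. In particular, this holds if $|\mathcal F|<N_c$.
2. If $\mathcal G$ is bidirectional and $N\ge3$, then each one-edge set $\mathcal F$ fails on a nonempty open set of fixed weights.
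3. Suppose that node 1 has no in-neighbors and that the adaptive weights must be nonnegative. If $\mathcal F$ contains no DST, it fails for all fixed weights.
4. Suppose that $|\mathcal F|<\log_2N$, or that $\mathcal G$ is a directed ring and $|\mathcal F|<N-1$. For any fixed weights and all large $\rho$, consider any finite-dimensional $C^1$ law
$$\dot\theta=\phi(\theta,\varepsilon),\qquad(\alpha_f)_{f\in\mathcal F}=\psi(\theta,\varepsilon). \tag{17}$$
The initial conditions $(\theta(0),\varepsilon(0))$ for which $\varepsilon\to0$ and $\theta$ converges form a set of measure zero.

**Proof.** 1) Start with zero error in all earlier components and nonzero error $\xi$ in $S$. The earlier errors remain zero. So $\dot\xi=(\rho I-Q_S)\xi$ with $Q_S$ constant, and $\xi$ diverges if $\rho>\|Q_S\|$.

2) Take the weights of Lemma 4, and put $g(t)=\gamma^Te^{Zt}\beta$. Start (15) from $y(0)=1$ and $w(0)=\beta$. As long as $y\ge0$,
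$$\gamma^Tw(t)=g(t)+\int_0^tg(t-\tau)y(\tau)\,d\tau\ge g(t)>0.$$
By variation of constants in the first equation of (15), $y$ has no first zero, whatever $\alpha_{ij}$ is. So the inequality holds for all $t$. By (16), $e^{\rho t}w$ does not tend to zero when $\rho\ge\lambda$.

3) Let $T\ne\emptyset$ be the set of nodes that cannot be reached from node 1 along $\mathcal F$. Start with $x_1=0$ and all other states equal to one. The vector $z=e^{-\rho t}x$ stays nonnegative, because $-\mathcal L(t)$ is Metzler.

Only fixed edges enter $T$ from outside, so $\mathcal L_{TT}\mathbf 1\le W\mathbf 1$. Hence $\tilde z=z_T-e^{-Wt}\mathbf 1$ satisfies $\dot{\tilde z}\ge-\mathcal L_{TT}\tilde z$ and $\tilde z(0)=0$. It follows that $x_T\ge e^{(\rho-W)t}\mathbf 1$, while $x_1\equiv0$.

4) By Lemma 5 we may take $\rho>\mu^*$. The limit of a convergent trajectory is an equilibrium. At an equilibrium $(\theta,0)$, the Jacobian is block triangular with diagonal block $\rho I-Q(\psi(\theta,0))$. It therefore has an eigenvalue with positive real part.

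Apply the center-stable manifold theorem [18, Theorem III.7] to the time-one map. The equilibrium has a neighborhood such that the points whose forward orbits stay in it lie on a $C^1$ disc of positive codimension. Countably many of these neighborhoods cover all equilibria with $\varepsilon=0$. Each trajectory under consideration thus meets one of countably many null sets at an integer time. The flow maps are local diffeomorphisms, so the initial conditions of these trajectories form a null set. ∎

**Remark 4.** The law of [1] has the form (17). Its weights converge, because their derivatives are quadratic in an error that the Lyapunov estimate of [1] places in $L^2$. By part 4, that law uses the fewest possible edges in its class on a directed ring.

## V. Examples

The first two examples are networks on which Theorem 1 has no exceptional weights. The third shows that exceptions do occur.

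**Example 1 (Directed ring).** For $N\ge3$, Algorithm 1 selects two consecutive edges $k\to j\to i$. Give $k\to j$ the nominal value zero, and use the coordinates $x_l-x_j$ in the order of the ring. Then $R$ is lower bidiagonal with nonzero subdiagonal. The vectors $q$ and $c$ are nonzero multiples of the first and last basis vectors. Hence $p_1$ is a nonzero constant, and all positive fixed weights are regular. Two oscillating weights suffice, whereas a convergent law (17) needs $N-1$.

**Example 2 (Bidirectional platoon).** On a bidirectional path with $N\ge3$, take $(i,j,k)=(1,2,3)$. In the coordinates $x_l-x_{l+1}$, $2\le l<N$, the matrix $R$ is tridiagonal with nonzero sub- and superdiagonal entries. Both $q$ and $c$ are nonzero multiples of the first basis vector. Up to a constant, $p_0$ and $p_1$ are consecutive trailing minors of $sI+R$. They have no common root, by the three-term recurrence. So two adaptive edges at one end suffice for all positive fixed weights. By Theorem 2, no single edge does.

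**Example 3 (Exceptional weights).** Let $\mathcal G$ be complete, with all fixed weights equal to $a$. If $|\mathcal F|<N-1$, some nonconstant vector $x(0)$ has equal entries at the two ends of each adaptive edge. From this state, (14) gives $\varepsilon(t)=e^{(\rho-Na)t}\varepsilon(0)$ for every choice of adaptive weights. So $\mathcal F$ fails, and "almost all" cannot be replaced by "all" in Theorem 1.

## VI. Conclusions

For almost all fixed weights, between $N_c$ and $2N_c$ adaptive edges are needed to achieve time-varying formations of general linear agents with the protocol (2). On connected bidirectional graphs with at least three nodes, exactly two are needed when they are chosen from the topology. A full spanning tree remains necessary for nonnegative weights with a leader, and for smooth convergent adaptation on a directed ring. It remains open which digraphs admit a single adaptive edge, and how large the weights and transients must be when few edges adapt.

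## Appendix: Proof of Lemma 3

Let $\nu_S\ge2$, and fix nominal values as in Definition 2. In the coordinates (9), raising the first adaptive weight by one adds $E_1=\operatorname{diag}(1,0)$ to $Q_S$. Raising the second adds
$$E_2=\begin{pmatrix}0&-c^T\\0&*\end{pmatrix}\ \text{ for }k\to j,\qquad E_2=\begin{pmatrix}1&c^T\\0&0\end{pmatrix}\ \text{ for }k\to i.$$
With $Q_S$ at its nominal value, put
$$M=I\otimes\bar A-Q_S\otimes G,\qquad H=E_1\otimes G,\qquad H'=E_2\otimes G,\qquad C=\begin{pmatrix}0&c^T\\0&0\end{pmatrix}\otimes G.$$
Since $G^2=G$, the matrix $H$ is a projection and $[H,H']=\pm C$.

Let $\mathcal P$ be the closure of the set of finite products of the matrices $e^{t(M+\tau H+\tau'H')}$, where $t\ge0$ and $\tau,\tau'\in\mathbb R$. These products are the transition matrices of (11) for piecewise constant weights. Following [16], define
$$\mathcal W=\{X:e^{tX}\in\mathcal P\text{ for all }t\ge0\},\qquad\mathfrak h=\mathcal W\cap(-\mathcal W).$$

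It suffices to find a Hurwitz matrix in $\mathcal W$. Some finite product then has norm less than one. By continuity, its weights and durations may be taken rational. Repeating it periodically gives the required schedule.

We use four standard facts.

- **(W1)** $\mathcal W$ is a closed convex cone, by the Lie–Trotter formula. Thus $\mathfrak h$ is a linear space.
- **(W2)** If $X\in\mathfrak h$, conjugation by $e^{tX}$ preserves $\mathcal W$ and $\mathfrak h$. Differentiating in $t$ shows that $\mathfrak h$ is a Lie algebra.
- **(W3)** If $X\in\mathfrak h$, $Y\in\mathcal W$ and $X^2=XYX=0$, then $[X,Y]\in\mathfrak h$. Indeed, $e^{tX}Ye^{-tX}=Y+t[X,Y]\in\mathcal W$. Divide by $|t|$ and let $t\to\pm\infty$.
- **(W4)** If $X\in\mathcal W$ and $e^{tX}$ is periodic, then $X\in\mathfrak h$.

The proof has four steps.

**Step 1) Splitting by $H$.** We have $M+\tau H+\tau'H'\in\mathcal W$ for all $\tau,\tau'$. So $H,H'\in\mathfrak h$ by (W1), and $C\in\mathfrak h$ by (W2). For any matrix $X$, put
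$$X_+=HX(I-H),\qquad X_-=(I-H)XH,\qquad X_0=X-X_+-X_-.$$
Then $C=C_+$, and
$$e^{tH}Xe^{-tH}=e^{-t}X_-+X_0+e^tX_+. \tag{18}$$
By (W1), (W2) and (18), the three parts of an element of $\mathfrak h$ lie in $\mathfrak h$, and $M_-\in\mathcal W$.

Using Lemma 1 and (9), write $\xi=(y_1,\zeta_1,y_2,\zeta_2)$. Then $H$ is the projection onto $y_1$, and $C\xi$ has the single nonzero block $(c^T\otimes I)y_2$, in the $y_1$ position. The rows of $\dot\xi=M\xi$ other than the $y_1$ row are
$$\begin{aligned}
\dot\zeta_1&=A_{22}\zeta_1+A_{21}y_1,\\
\dot y_2&=(I\otimes A_{11}-R\otimes I)y_2+(I\otimes A_{12})\zeta_2-(q\otimes I)y_1,\\
\dot\zeta_2&=(I\otimes A_{21})y_2+(I\otimes A_{22})\zeta_2.
\end{aligned} \tag{19}$$
The terms in $y_1$ describe $M_-$. The other terms describe $M_0$ on $\ker H$.

Put $\Phi(s)=sI-A_{11}-A_{12}(sI-A_{22})^{-1}A_{21}$. For large $|s|$, the transfer matrix of (19) from $y_1$ to $(c^T\otimes I)y_2$ is
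$$-(c^T\otimes I)(I\otimes\Phi(s)+R\otimes I)^{-1}(q\otimes I)=-\sum_{l\ge0}\big(c^T(-R)^lq\big)\Phi(s)^{-l-1}.$$
Regularity implies $p_1\not\equiv0$, so there is a least $r$ with $c^TR^rq\ne0$. Since $\Phi(s)=sI+O(1)$, comparing expansions at infinity gives
$$CM_0^lM_-=0\quad(l<r),\qquad CM_0^rM_-=\gamma_0H, \tag{20}$$
with a scalar $\gamma_0\ne0$.

**Step 2) Proving that $M_-\in\mathfrak h$ and $M_0\in\mathcal W$.** Define $C^{(0)}=C$ and $C^{(l+1)}=[C^{(l)},M_0]$. Each $C^{(l)}$ equals its own $+$ part. It is the sum of $CM_0^l$ and multiples of terms $M_0^aCM_0^b$ with $b<l$. By (20),
$$C^{(l)}M_-=0\quad(l<r),\qquad C^{(r)}M_-=\gamma_0H.$$

Suppose that $C^{(l)}\in\mathfrak h$ for some $l<r$. Its square is zero, and $C^{(l)}MC^{(l)}=C^{(l)}M_-C^{(l)}=0$. By (W3), $[C^{(l)},M]\in\mathfrak h$. The $+$ part of this matrix is $C^{(l+1)}$, which therefore lies in $\mathfrak h$.

By induction, $Y=C^{(r)}/\gamma_0$ belongs to $\mathfrak h$, and $YM_-=H$. The matrix $J=M_--Y$ lies in $\mathcal W$ and satisfies
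$$J^2=-(H+M_-Y),\qquad J^3=-J.$$
Hence $e^{2\pi J}=I$. By (W4), $J\in\mathfrak h$, and so $M_-\in\mathfrak h$.

It follows that $M_0+M_+=M-M_-\in\mathcal W$. Applying (18) to this matrix and letting $t\to-\infty$ gives $M_0\in\mathcal W$.

**Step 3) Spreading the damping.** Let $\mathfrak h_\pm=\{X_\pm:X\in\mathfrak h\}$. Each $X\in\mathfrak h_\pm$ satisfies $X^2=XM_0X=0$. So $[X,M_0]\in\mathfrak h_\pm$ by (W3). Also $[H,M_0]=0$.

Let $\mathfrak j\subseteq\mathfrak h$ be the Lie algebra generated by $H$, $\mathfrak h_+$ and $\mathfrak h_-$. By the Jacobi identity, $[M_0,\mathfrak j]\subseteq\mathfrak j$. Thus $\mathfrak g=\mathbb RM_0+\mathfrak j$ is a Lie algebra that contains $H$, $C$ and $M_-$, and $[\mathfrak g,\mathfrak g]\subseteq\mathfrak h$.

Take a chain $0=V_0\subset V_1\subset\cdots$ of $\mathfrak g$-invariant subspaces that ends with the whole space and has irreducible quotients $U_l=V_l/V_{l-1}$. A real Lie algebra with a faithful, completely reducible, finite-dimensional representation is the direct sum of its center and its derived algebra [19, Ch. I, §6.4, Proposition 5]. Apply this to the image of $\mathfrak g$ acting on $\bigoplus_lU_l$. We obtain
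$$H=H_c+D,\qquad D\in[\mathfrak g,\mathfrak g],$$
where $H_c$ commutes with $\mathfrak g$ on every $U_l$. Since $H$ and $D$ lie in $\mathfrak h$, so does $H_c$. Therefore $M_0-\mu H_c\in\mathcal W$ for all real $\mu$.

By irreducibility, all eigenvalues of $H_c$ on $U_l$ have the same real part $\omega_l$. Commutators have trace zero, so
$$\omega_l=\frac{\operatorname{tr}(H|_{U_l})}{\dim U_l}.$$
Because $H$ is a projection, $\omega_l>0$ unless $H$ vanishes on $U_l$.

The matrices $M_0$ and $H_c$ commute on $U_l$. So subtracting $\mu H_c$ lowers the real parts of the eigenvalues of $M_0$ on $U_l$ by exactly $\mu\omega_l$. Hence $M_0-\mu H_c$ is Hurwitz for large $\mu$, provided that $M_0$ is Hurwitz on each quotient on which $H$ vanishes.

**Step 4) The undamped quotients.** Suppose that $H$ vanishes on $U_l$ and that $M_0$ has an eigenvalue $s$ there with $\operatorname{Re}s\ge0$. Then $C=HC$ also vanishes on $U_l$. So $s$ is an eigenvalue of $M_0+\vartheta M_-C$ on $U_l$ for every real $\vartheta$.

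This matrix preserves $V_l\cap\ker H$, which maps onto $U_l$. Therefore $s$ is also one of its eigenvalues on $\ker H$. There the matrix is described by (19) with $y_1=\vartheta(c^T\otimes I)y_2$.

Since $A_{22}$ is Hurwitz, an eigenvector has $y_2\ne0$. Eliminating $\zeta_2$ gives
$$\big(I\otimes\Phi(s)+(R+\vartheta qc^T)\otimes I\big)y_2=0.$$
By (10), for each real $\vartheta$ some eigenvalue $\varphi$ of $\Phi(s)$ satisfies $p_0(\varphi)+\vartheta p_1(\varphi)=0$. There are finitely many such eigenvalues, so one of them serves two values of $\vartheta$. It is then a common root of $p_0$ and $p_1$, which contradicts regularity.

Thus $\mathcal W$ contains a Hurwitz matrix, and the lemma follows. ∎
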